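# When is local admission control asymptotically optimal? A characterization for wireless networks of bounded interference degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distance-$d$ algorithm for admission control, each node of a wireless network sees only the link demands within $d$ hops. Under 1-hop interference, such an algorithm is known to come within a factor $1+O(1/d)$ of a centralized one on every network. Under 2-hop interference, the loss need not vanish as $d$ grows. This paper determines when it does, for every class of networks of bounded interference degree. Node degrees may be unbounded.

There is exactly one obstruction: an induced subdivision of a cubic graph, with triangles allowed at the branch points, that branches frequently and has no other cycle within the view of any node. The largest branching density of such a subgraph and the loss of capacity bound each other polynomially, up to a change of radius. The same criterion holds for every $K$-hop model with $K\ge2$ when 2-hop neighborhoods have bounded independence number. The criterion is strictly weaker than decomposability into cells. There are networks of interference degree 3 on which local admission control is asymptotically optimal, although time sharing among cells of any fixed radius loses an unbounded factor.

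## 1. Introduction

A network that guarantees bandwidth must decide whether a proposed set of link demands can be scheduled. If nodes see only nearby demands, some feasible requests have to be refused. Ganesan [1] asks how much capacity this costs. Under 1-hop interference, a view of radius $d$ loses a factor of at most $(2d+3)/(2d+2)$ [2]. For 2-hop interference, [1] analyzes radius 1 and leaves larger radii and larger interference ranges open.

One source of loss identified in [1] is a cycle that no node sees in full. For large $d$ such a cycle is long and costs little. Many interlocking cycles, however, can cost a constant fraction of the capacity. The main result below is the converse: when the interference degree is bounded, nothing else can.

### 1.1. System Model and Problem Formulation

A network is a finite simple graph $G=(V,L)$ of nodes and links. The distance between two sets of nodes or links is the least distance between their nodes. In the $K$-hop model, distinct links *interfere* if their distance is less than $K$. This defines the conflict graph $G_c=L_K(G)$. Unless stated otherwise, $K=2$.

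The *interference degree*, or induced star number of $G_c$, is the largest number of pairwise noninterfering links that all interfere with one link.

A schedule assigns durations to independent sets of $G_c$. For a demand vector $\tau\in\mathbb R_{\ge0}^L$, let $T^*(\tau)$ be the least duration of a schedule that activates each link $v$ for time at least $\tau(v)$. The vector is *feasible* if $T^*(\tau)\le1$.

For $d\ge1$, let $G_{u,d}$ be the subgraph induced by the nodes within distance $d$ of $u$. A set of links is *$d$-local* if it lies in some $G_{u,d}$. Let $T_d^*(\tau)$ be the maximum of $T^*(\tau|_J)$ over $d$-local sets $J$, with interference always measured in $G$. Define

$$\beta_d^K(G)=\sup_{\tau\ne0}\frac{T^*(\tau)}{T_d^*(\tau)},\qquad \beta_d(G)=\beta_d^2(G).$$

These quantities are nonincreasing in $d$, and $\beta_1$ is the invariant $\beta$ of [1]. Local admission control is *asymptotically optimal* on a class $\mathcal G$ if $\sup_{G\in\mathcal G}\beta_d^K(G)\to1$ as $d\to\infty$.

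### 1.2. Summary of Results

The invariant $\xi_d(G)$ of Definition 2 measures how frequently an induced cubic structure can branch while its cycles remain invisible at radius $d$.

1. *Two-sided bounds.* Every network satisfies $\beta_d\ge1+\xi_d/12$ (Theorem 5). If the interference degree is at most $s$, then
$$\xi_d<1/\ell\ \Longrightarrow\ \beta_{2d+\ell}\le1+\epsilon,\qquad \ell=\Theta\big(s^4\epsilon^{-2}\log(s/\epsilon)\big)$$
(Theorem 9). Neither bound depends on the size of the network or on its node degrees.

2. *A characterization.* On a class of bounded interference degree, local admission control is asymptotically optimal if and only if $\xi_d\to0$ uniformly (Corollary 10).

3. *The $K$-hop model.* If 2-hop neighborhoods have bounded independence number, the same criterion applies to every $K\ge2$ (Theorem 12).

4. *Locality without cells.* Asymptotic optimality can hold where decomposition into cells fails by an unbounded factor. Moreover, the bound on the interference degree cannot be dropped from the characterization (Theorem 14). Both examples come from graphs of arbitrarily large average degree whose subgraphs of maximum degree 3 are all nearly forests (Theorem 13).

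Section 2 discusses earlier work, Section 3 describes the algorithm, Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Related Work

The interference degree governs the performance of maximal scheduling and of the row constraints [2, 3]. Bounded interference degree is therefore the usual setting for constant-factor guarantees. Guarantees close to 1 are usually obtained by cutting the network into bounded cells, as in [4, 5]. For a different problem, local coordination on graphs of bounded degree, such decompositions are known to be necessary [6].

Several ideas used below have precedents.

- Locally tree-like graphs are a standard source of gaps for local linear programs [7].
- Exchange graphs appear in the analysis of local search [8], and assigning a vertex to its heaviest neighbor in an independent set appears in [9].
- Kun [10], Bowen [11], and Fu, Li and Zhang [12] use random sampling to find tree-like or large-girth structures in expanding spaces of bounded geometry. The last paper also uses edge signs to separate a local quantity from a global one. Here the host has unbounded degree, the structure must be induced, and the expansion must first be extracted from a demand vector.
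- Lemma 11 adapts the shrinking argument in the tripod lemma of Distel et al. [13].
- Theorem 13 starts from the random graph of Pyber, Rödl and Szemerédi [14] and applies a recursion modeled on that of Alon et al. [15].

## 3. A Distributed Algorithm

In a *distance-$d$ rule*, each node $u$ accepts or rejects after seeing the demands in $G_{u,d}$. It may know the whole topology, and local computation is not restricted. A vector is admitted if all nodes accept, and every admitted vector must be feasible.

The threshold rule of [1, 2] admits $\tau$ when $T_d^*(\tau)\le1/\alpha$. It is valid for $\alpha\ge\beta_d^K(G)$, and no other rule does better.

**Lemma 1.** *If a distance-$d$ rule admits every $\tau$ with $T^*(\tau)\le1/\alpha$, then $\alpha\ge\beta_d^K(G)$.*

*Proof:* Suppose $T_d^*(\tau)\le1/\alpha$. Node $u$ cannot distinguish $\tau$ from its restriction to $G_{u,d}$, which is admitted. Hence every node accepts $\tau$, and $T^*(\tau)\le1$. ∎

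## 4. Performance Analysis

### 4.1. Preliminaries

**Definition 2.** Let $F$ be a simple cubic graph. Replace each vertex by a *junction*, which is a single node or a triangle. Replace each edge by a path of length at least 11 between the two junctions. The three paths at a triangle end at different nodes of it.

If the resulting graph $H$ is an induced subgraph of $G$, it is a *scaffold* of *density* $|V(F)|/|V(H)|$. It is *$d$-acyclic* if no cycle of $H$, other than a junction triangle, is $d$-local in $G$. Let $\xi_d(G)$ be the largest density of a $d$-acyclic scaffold, or 0 if there is none.

**Example 3.** A ring has no scaffold. Nevertheless, unit demands on alternate links of $C_{4d+2}$ give $\beta_d\ge1+1/(2d)$, as in [1]. An upper bound in terms of $\xi_d$ must therefore allow an error that vanishes with the radius.

Logarithms are to base 2. Two published results are used.

**Regular subgraphs** ([14]; see also [16, Theorem 3.8]). There is a constant $C_0$ such that every graph of maximum degree at most $\Delta$, where $\Delta\ge2$, and average degree at least $C_0\log\Delta$ has a cubic subgraph.

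**Cheeger's inequality** [17]. Let $P$ be a finite Markov kernel, reversible with respect to $w$. Suppose $\sum_{i\in S,\,j\notin S}w(i)P(i,j)\ge\phi\,w(S)$ for all $S\subseteq\Omega$. Then the submatrix $P_\Omega$ has norm at most $1-\phi^2/2$ on $\ell^2(w)$.

### 4.2. Lower Bounds

**Lemma 4.** *Let $F$ be a graph with $|E(F)|\ge\frac32|V(F)|>0$. Suppose that, for every assignment of parities to $E(F)$, the graph $L_K(G)$ contains an induced subdivision of $F$ that has paths of those parities, at most $N$ edges, and no cycle whose vertices form a $d$-local set. Then*
$$\beta_d^K(G)\ge1+\frac{|E(F)|}{18N}.$$

*Proof:* Put $e=|E(F)|$. There are at most $2^{2e/3}$ cut vectors in $\{0,1\}^{E(F)}$, and a Hamming ball of radius $e/18$ has at most $2^{0.31e}$ points. So some parity vector differs from every cut vector in at least $e/18$ places.

Let $F'$ be a subdivision with these parities. Put demand $1/2$ on its vertices and 0 elsewhere. Each $d$-local part of $F'$ is a forest, so $T_d^*(\tau)\le1$.

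An independent set $I$ defines a cut of $F$. If every edge on a subdividing path has an end in $I$, then the parity of that path agrees with the cut. Hence at least $e/18$ edges of $F'$ have no end in $I$, and
$$\sum_{v\in I}\deg_{F'}(v)\le|E(F')|-e/18.$$
Since $\sum_v\tau(v)\deg_{F'}(v)=|E(F')|\le N$, it follows that $T^*(\tau)\ge1+e/(18N)$. ∎

**Theorem 5.** *Every network satisfies $\beta_d(G)\ge1+\xi_d(G)/12$.*

*Proof:* Let $H$ be a $d$-acyclic scaffold on $F$. At each junction choose a *center link*: a link of $H$ at the node, or a side of the triangle. Deleting the endpoints of the center links leaves one induced path of at least 8 nodes for each edge of $F$. Links on different paths do not interfere. A center link interferes with one end link of each incident path, and with no other path link or center link.

Number the links of one path $0,\dots,T$, where $T\ge6$. Go from 0 to $T$ in steps of 1 or 2, never taking two unit steps in succession. The visited links form an induced path of $G_c$ and cover all nodes of the original path. The number of unit steps can be 0 or 2 if $T$ is even, and 1 or 3 if $T$ is odd. Thus both parities are available.

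This gives induced subdivisions of $F$ with arbitrary parities and at most $|V(H)|$ edges. A $d$-local cycle in one of them would give a $d$-local cycle of $H$ through several junctions. Apply Lemma 4. ∎

### 4.3. Upper Bounds

The main step is proved for general $K$. Fix integers $M\ge K\ge2$, and say that two sets of links *touch* if their distance is less than $M$. Let $s\ge2$ bound the number of pairwise noninterfering links that touch any one link. A *chain* is a sequence of links in which consecutive terms are equal or interfere.

**Definition 6.** An *$h$-frame* consists of a simple cubic graph $F$, whose vertices are links called *hubs*, and a *route* for each edge $xy$. The route is a chain from $x$ to $y$ divided into 14 *segments* $W_1,\dots,W_{14}$. Each segment has at most $h$ terms and starts with the link at which the previous one ends. It is required that

- **(F1)** nonconsecutive segments of a route do not touch;
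- **(F2)** segments of different routes touch only if both are the end segments at a common hub.

The frame is *$d$-acyclic* if the hubs of no cycle of $F$ form a $d$-local set.

For $0<\epsilon\le1/2$, let $n$ be the least even integer that is at least $C_1s^4\epsilon^{-2}\log(s/\epsilon)$, and put
$$h=5n,\qquad \delta=\frac{\epsilon}{2s^2},\qquad \Lambda=\lceil\log(1/\delta)\rceil,\qquad B=16n^3\Lambda s,\qquad \eta=B^{-33}.$$
The absolute constant $C_1$ is chosen so large that $(1-\epsilon^2/(8s^4))^n\le\eta$ and $B$ exceeds the absolute constants needed below. Note that $h\le B$.

**Proposition 7.** *Let $D=2d+30Kh+M$. If $\beta_D^K(G)>1+\epsilon$, then $G$ has a $d$-acyclic $h$-frame.*

The frame will be sampled from the following family of segments.

**Lemma 8.** *Under the same hypothesis, there are a nonempty set $U\subseteq L$ and a family of chains, called segments, with nonnegative weights $\nu$ invariant under reversal. Each segment has at most $h$ terms and has both ends in $U$. If $\Phi(x,y)$ is the total weight of the segments from $x$ to $y$, then*

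- **(S1)** *every row sum of $\Phi$ is at most 1, and the sum of all entries is at least $|U|/B$;*
- **(S2)** *the segments touching any given link have total weight at most $B$;*
- **(S3)** *$\|\Phi_S\|\le\eta$ for every $(2d+28Kh)$-local set $S\subseteq U$.*

*Proof:* Choose $\tau$ with $T_D^*(\tau)\le1$ and $T^*(\tau)>1+\epsilon$. On each $D$-local set, $\tau$ is a convex combination of indicator vectors of independent sets. In particular, for every link $z$,
$$\sum_{v\text{ touching }z}\tau(v)\le s. \tag{1}$$
By linear programming duality and a small perturbation, there are strictly positive weights $w$ such that a maximum-weight independent set $I$ satisfies
$$\sum_v w(v)\tau(v)>(1+\epsilon)w(I). \tag{2}$$

*Step 1: an exchange graph.* Let $N(v)$ consist of the links of $I$ that equal or interfere with $v$. Then $1\le|N(v)|\le s$. Let $v^*$ be a heaviest member of $N(v)$. For each $i\in N(v)\setminus\{v^*\}$, join $v^*$ and $i$ by an undirected *arc* with label $v$ and conductance $\tau(v)w(i)$. Write $c(\cdot,\cdot)$ for total conductance.

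Let $S\subseteq I$ be $(D-K)$-local. Then $J_S=\{v:v^*\in S\}$ is $D$-local. If $X\subseteq J_S$ is independent, so is $(I\setminus N(X))\cup X$, where $N(X)=\bigcup_{v\in X}N(v)$. The optimality of $I$ gives
$$w(X)\le w(N(X))\le w(S)+\sum_{v\in X}w(N(v)\setminus S).$$
Averaging over the convex combination that represents $\tau|_{J_S}$ gives
$$\sum_{v\in J_S}w(v)\tau(v)\le w(S)+\sum_{v\in J_S}\tau(v)\,w(N(v)\setminus S).$$
Sum this over the parts of a partition and compare with (2). It follows that every partition of $I$ into $(D-K)$-local parts cuts conductance greater than $\epsilon w(I)$.

*Step 2: a locally expanding walk.* Discard the arcs with $w(i)<\delta w(v^*)$. By (1), their conductance is at most
$$s\delta\sum_v\tau(v)w(v^*)\le s^2\delta\,w(I)=\epsilon w(I)/2.$$
Starting with $U_0=I$, repeatedly remove from $U_0$ a nonempty $(D-K)$-local set $S$ with $c(S,U_0\setminus S)\le\epsilon w(S)/2$. By Step 1, this stops with $U_0\ne\emptyset$.

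Define a walk $P$ on $U_0$. From $i$ it crosses an incident arc $e$ inside $U_0$ with probability $c(e)/(s^2w(i))$, and otherwise stays at $i$. An arc labeled $v$ is crossed with probability at most $\tau(v)/s^2$ from either end. Each label occurs on fewer than $s$ arcs, so (1) shows that the walk is well defined.

The walk is reversible with respect to $w$. By Cheeger's inequality,
$$\|P_\Omega\|\le1-\epsilon^2/(8s^4)\quad\text{for every $(D-K)$-local }\Omega\subseteq U_0. \tag{3}$$

Let $g_z(i)$ be the probability that the start, label or end of one step from $i$ touches $z$. In the sum over $i$, starts contribute at most $s$, and labels at most $2s\cdot s/s^2=2$. Each of the at most $s$ possible ends contributes at most 1. Hence
$$\sum_{i\in U_0}g_z(i)\le3s. \tag{4}$$

*Step 3: choosing one scale of weights.* The *level* of $i$ is $\lceil\log w(i)\rceil$. It changes by at most $\Lambda$ in one step. Give each trajectory the measure $w(\text{start})\cdot\Pr(\text{trajectory})$. This measure is stationary and invariant under reversal.

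By reversal, the $n$-step trajectories that attain their highest level at some time at least $n/2$ have at least half of the total measure. So for some $t\in[n/2,n]$, the $t$-step trajectories ending at their highest level have measure at least $w(U_0)/(2n)$.

Let $f_a(x)$ be the probability that a $t$-step walk from $x$ ends at level $a$ and never exceeds it. For each $x$, at most $2n\Lambda$ of these numbers are nonzero. Two applications of the Cauchy–Schwarz inequality give
$$\sum_a\sum_xw(x)f_a(x)^2\ge\frac{w(U_0)}{8n^3\Lambda}.$$
Consequently, for some $a$, the set $U$ of states of level $a$ is nonempty and
$$\sum_xw(x)f_a(x)^2\ge\frac{w(U)}{8n^3\Lambda}.$$
The left side is the measure of the $2t$-step trajectories that start and end in $U$ and never exceed level $a$. Take these as the segments, listing states and labels in order, and let $\nu$ be $2^{-a}$ times their measure. Each has at most $4n+1\le h$ terms.

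Since $2^{a-1}<w\le2^a$ on $U$, (S1) holds. Every state on a segment has weight at most $2^a$, so stationarity and (4) bound the weight in (S2) by $2n\cdot3s\le B$.

Finally, let $S$ be as in (S3). The states of all segments starting in $S$ lie in one $(D-K)$-local set $\Omega$. For $f\ge0$ supported on $S$, (3) gives
$$f^{\mathsf T}\Phi f\le2^{-a}\langle f,P_\Omega^{2t}f\rangle_w\le\eta\|f\|^2.$$
As $\Phi$ is symmetric and nonnegative, (S3) follows. ∎

*Proof of Proposition 7:* Any two nodes of a segment are within distance $Kh$. Thus (S3) bounds every entry of $\Phi$ by $\eta$. By (S1), the same bound holds for every positive power of $\Phi$.

Give a concatenation of 14 segments the product of their weights. By Jensen's inequality applied to the spectral measure of $\Phi$, the total weight is
$$\mathbf1^{\mathsf T}\Phi^{14}\mathbf1\ge|U|B^{-14}.$$
For $j\ge i+2$, the concatenations in which $W_j$ touches $W_i$ have weight at most $|U|\eta B^2$. Indeed, the first $i$ segments contribute at most $|U|$. The segments leading from there to a specified start of $W_j$ contribute at most $\eta$. Then (S2), applied to each link of $W_i$, contributes at most $B^2$.

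Hence the concatenations satisfying (F1), called routes from now on, have weight at least $|U|B^{-14}/2$. A route has distinct ends and weight at most $\eta$. Identify each route with its reversal.

Put $p=B^{-18}$, $q=B^{33}$ and $k=pq=B^{15}$. Independently, make each member of $U$ a hub with probability $p$, and mark each route $\omega$ with probability $q\nu(\omega)\le1$. A route is *selected* if it is marked and both ends are hubs. The expected number of selected routes is
$$\mathcal N\ge p^2q|U|B^{-14}/4=p|U|B/4.$$

For $x\in U$, let $S_x$ consist of the members of $U$ in $G_{u,\,2d+14Kh}$, where $u$ is a fixed endpoint of $x$. Simultaneously delete every selected route $\omega$ for which one of the following holds.

1. It touches a selected route with which it has no common end.
2. Some selected route has exactly one end $x$ in common with $\omega$, and touches $\omega$ with a segment other than its segment at $x$.
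3. More than $20k$ selected routes have exactly one end in common with $\omega$.
4. For an end $x$ of $\omega$, it lies on a cycle of selected routes, possibly of length two, with all hubs in $S_x$.

Condition on $\omega$ being selected. It has at most $14B$ links. By (S1) and (S2), event 1 has probability at most $p^2q(14B)^2=196/B$. For event 2, the offending segment is preceded by at least one segment starting at $x$, which contributes a factor $\eta$. Its probability is therefore at most $2k\eta(14B)^2$. The number counted in event 3 has mean at most $2k$, so that event has probability at most $1/10$.

For event 4, put $Q=\Phi^{14}$. Routes starting in $S_x$ stay in one $(2d+28Kh)$-local set, so $\|Q_{S_x}\|\le\eta$. The expected number of routes deleted for this reason is at most
$$\sum_{x\in U}\sum_{j\ge2}k^j(Q_{S_x})^j(x,x)\le2|U|B^{-36}.$$

Thus at least $\mathcal N/2\ge p|U|B/8$ routes survive in expectation, while the expected number of hubs is $p|U|$. In some outcome, the number of survivors exceeds $B/16$ times the number of hubs. By events 4 and 3, the survivors form a simple graph of maximum degree at most $20B^{15}+1$. Its average degree exceeds $B/8$, so it has a cubic subgraph $F$. Events 1 and 2 give (F2), and event 4 gives $d$-acyclicity. ∎

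**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $G$ have interference degree at most $s$ under the 2-hop model, where $s\ge2$. Let $0<\epsilon\le1/2$ and $\ell=\lceil Cs^4\epsilon^{-2}\log(s/\epsilon)\rceil$. If $\xi_d(G)<1/\ell$, then*
$$\beta_{2d+\ell}(G)\le1+\epsilon.$$

*Proof:* Take $K=M=2$, and choose $C$ so that $\ell\ge70h$. If $\beta_{2d+\ell}>1+\epsilon$, Proposition 7 gives a $(d+3h)$-acyclic $h$-frame. Identify each segment with its set of nodes. This set is connected, and two such sets touch exactly when they meet or are joined by a link. Let $Y_x$ be the union of the three segments at the hub $x$.

For an edge $xy$ of $F$, only consecutive members of $Y_x,W_2,\dots,W_{13},Y_y$ touch. A shortest $Y_x$–$Y_y$ path within their union therefore has interior $p_1,\dots,p_m$ with $m\ge12$. Only $p_1$ has neighbors in $Y_x$, and only $p_m$ has neighbors in $Y_y$. By (F2), this interior touches no other route.

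Enlarge $Y_x$ by the first two interior nodes of each of its three paths. The three outer nodes, called terminals, have degree one in the induced graph. In this graph take a shortest path $R$ between two terminals. Then take a shortest path from the third terminal to a node $z$ having a neighbor on $R$. Let $u,u'$ be the first and last neighbors of $z$ on $R$.

- If $u=u'$, use $u$ as the junction.
- If $u$ and $u'$ are adjacent, use the triangle $zuu'$.
- Otherwise delete the nodes of $R$ strictly between them and use $z$.

In each case the result is induced and the junction contains no terminal. Together with the path interiors, these graphs form a scaffold, whose paths have length at least $m-1\ge11$.

The scaffold has at most $28h|E(F)|=42h|V(F)|$ nodes. Each junction is within distance $3h$ of both endpoints of its hub, so the scaffold is $d$-acyclic. Hence $\xi_d\ge1/(42h)>1/\ell$, a contradiction. ∎

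**Corollary 10.** *Let $\mathcal G$ have bounded interference degree under the 2-hop model. Local admission control is asymptotically optimal on $\mathcal G$ if and only if $\sup_{G\in\mathcal G}\xi_d(G)\to0$. One of $\sup_{\mathcal G}(\beta_d-1)$ and $\sup_{\mathcal G}\xi_d$ decays at a polynomial rate if and only if the other does.*

*Proof:* Put $\zeta=\xi_d+1/d$. For small $\zeta$, take $\epsilon$ to be a sufficiently large multiple of $\sqrt{\zeta\log(1/\zeta)}$, so that $\ell<1/\zeta\le d$. Theorems 5 and 9 then give
$$\frac{\xi_{3d}}{12}\le\beta_{3d}-1\le O_s\Big(\sqrt{\zeta\log(1/\zeta)}\Big).$$
Both assertions follow. ∎

### 4.4. The $K$-hop Interference Model

For $K\ge3$, interference can pass through nodes outside an induced subgraph. Junctions must therefore be built using distances in $G$. The next lemma holds in every graph.

**Lemma 11.** *Let $k\ge2$ and let $Y$ be a connected set of nodes. Let $S^j=s^j_0\cdots s^j_{10k+1}$, for $j=1,2,3$, be paths at pairwise distance greater than $4k+1$, with $\operatorname{dist}(s^j_t,Y)=t$. Then there are connected sets $A_1,A_2,A_3$ and a link $z$ such that:*

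- *the sets have pairwise distance at least $k$, and each has distance less than $k$ from $z$;*
- *$A_j$ contains every $s^j_t$ with $t\ge7k$;*
- *all other nodes of the sets, and both ends of $z$, are within distance $7k$ of $Y$;*
- *the sets have $O(|Y|+k)$ nodes in total.*

*Proof:* Start with $X_j=\{s^j_t:t\ge k\}$ for $j=1,2$, and $X_3=Y\cup S^3$. Both $X_1$ and $X_2$ have distance exactly $k$ from $X_3$.

Delete the nodes of $Y\setminus S^3$ from $X_3$ one at a time, keeping it connected. Deleting a node $c$ can raise $\operatorname{dist}(X_j,X_3)$ only to $k+1$. When it does, add to $X_j$ the first new node on a shortest path to $c$. This restores distance $k$, and the added node is within distance $k$ of $Y$.

At the end $X_3=S^3$. Each of $X_1,X_2$ then has an added node at distance $k$ from some $s^3_t$, necessarily with $t\le2k$. So $\operatorname{dist}(X_1,X_2)\le4k$. Therefore some addition, say of $u$ to $X_1$, lowers this distance from $4k+1$ to $4k$. Stop just before it. At that moment
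$$\operatorname{dist}(X_1,X_3)=k+1,\qquad \operatorname{dist}(X_2,X_3)\ge k,\qquad \operatorname{dist}(u,X_3)=k.$$

Take a shortest $X_1$–$X_2$ path $Q=q_0\cdots q_{4k+1}$ with $q_1=u$. It lies within distance $5k$ of $Y$. Let $v$ be a neighbor of $X_3$ at distance $k-1$ from $u$. All of $X_3\cup\{v\}$ has distance at least $k$ from $X_1\cup X_2$.

Follow a path in $X_3\cup\{v\}$ from $s^3_{7k}$ to $v$, and let $y$ be its first node at distance less than $k$ from $Q$. Let $X$ consist of the nodes before $y$ and the nodes $s^3_t$ with $t\ge7k$. Then $X$ is connected and has distance at least $k$ from $X_1\cup Q\cup X_2$. Also $\operatorname{dist}(y,Q)=k-1$.

Let $a$ and $b$ be the least and greatest $i$ with $\operatorname{dist}(y,q_i)=k-1$, so that $1\le a\le b\le4k$. Write
$$Q_{\le i}=X_1\cup\{q_0,\dots,q_i\},\qquad Q_{\ge i}=X_2\cup\{q_i,\dots,q_{4k+1}\}.$$
Since $Q$ is shortest, $\operatorname{dist}(Q_{\le i},Q_{\ge i'})\ge i'-i$.

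If $b+1-a\ge k$, take the sets $Q_{\le a}$, $Q_{\ge b+1}$ and $X$. Let $z$ be the first link on a shortest path from $y$ to $q_b$. It is within distance $k-1$ of $q_a$ and of $q_{b+1}$, and within distance $1\le k-1$ of $X$.

Otherwise put $i=\min(a-1,3k+1)$, so that $i<a\le b<i+k\le4k+1$. Take the sets $Q_{\le i}$, $Q_{\ge i+k}$ and $X\cup\{y\}$, and let $z=q_aq_{a+1}$. The node $q_a$ is within distance $k-1$ of all three sets.

Each deletion added at most two nodes, which gives the size bound. ∎

**Theorem 12.** *Fix $K,k,\kappa\ge2$. There is $C=C(K,k,\kappa)$ such that the following holds whenever no $G_{u,2}$ contains more than $\kappa$ pairwise nonadjacent nodes. For $0<\epsilon\le1/2$ and $\ell=\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$,*
$$\beta^K_{2d+\ell}(G)>1+\epsilon\quad\Longrightarrow\quad\beta^k_d(G)\ge1+1/\ell.$$
*Consequently, on a class of such networks and for every $K\ge2$, local admission control is asymptotically optimal if and only if $\xi_d\to0$ uniformly.*

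*Proof:* Put $R=24k+1$ and $M=3R+2K$. A ball of radius 2 is covered by $\kappa$ balls of radius 1. By induction, a ball of radius $M$ is covered by $\kappa^{M-1}$ of them, so Proposition 7 applies with $s=\kappa^M$. For any prescribed constant $C'$ and sufficiently large $C$, it gives a $(d+C'h)$-acyclic $h$-frame with $h=O(\epsilon^{-2}\log(1/\epsilon))$.

Join consecutive links of each segment by shortest paths. The segments become connected sets of $O(h)$ nodes. Those that did not touch are still at distance at least $3R$.

For each edge $xy$ of $F$, assign $Z=W_8\cup\dots\cup W_{14}$ to $y$. Follow a path in $W_1\cup\dots\cup W_7$ from $x$ towards $Z$, stop when its distance from $Z$ first equals $R$, and assign this path to $x$. Its last node lies in $W_7$. Join that node to $Z$ by a shortest path $S_{xy}$.

Let $Y_x$ consist of the endpoints of $x$ and the three sets assigned to it. By (F1) and (F2), the sets $Y_x$ are connected and have pairwise distance at least $R$. Each $S_{xy}$ has length $R$, and has distance at least $R$ from the other such paths and from every nonincident $Y_u$.

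Number the links of $S_{xy}$ as $f_0,\dots,f_{24k}$, starting at $Y_x$. Apply Lemma 11 at every $Y_x$. In $L_k(G)$, take a shortest path from the resulting link $z$ to each of the three links $f_{10k}$, using only links inside the corresponding $A_j$. These three paths form an induced tree.

The tree at $y$ reaches $f_{14k}$. Join $f_{10k}$ to $f_{14k}$ through either
$$f_{11k},\,f_{12k},\,f_{13k}\qquad\text{or}\qquad f_{11k},\,f_{11k+1},\,f_{12k+1},\,f_{13k}.$$
Two links of $S_{xy}$ interfere exactly when their indices differ by at most $k$. Since $k\ge2$, both choices give induced paths, and their parities differ.

There is no further interference. The nonleaf links of a tree lie within distance $10k$ of its set $Y_x$. The leaves of other trees, the inserted links, and all other tree links have distance at least $11k$ from $Y_x$. Links on different paths $S_{xy}$ are at distance at least $R$.

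Thus $F$ has induced subdivisions of all parities with $O(h)|E(F)|$ edges. Each branch vertex is within distance $O(h)$ of its hub, so no cycle is $d$-local when $C'$ is large. Lemma 4 proves the implication.

For the last assertion, use the implication in both directions between the $K$-hop and 2-hop models. Then apply Corollary 10, noting that the 2-hop interference degree is at most $\kappa^2$. ∎

### 4.5. Topologies Without Cell Decompositions

Call a set of links *$d$-cellular* if every component of the subgraph it induces in $G_c$ is $d$-local. Let $\gamma_d(G)$ be the least total time needed to activate $d$-cellular sets so that each link is covered for one unit of time. Scheduling each cell separately shows that $\beta_d\le\gamma_d$. This is the usual partition argument, and it will be shown to be arbitrarily wasteful.

The *cycle rank* $\operatorname{rk}(H)$ is $|E(H)|-|V(H)|$ plus the number of components. Call a bipartite graph *$c$-thin* if
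$$\operatorname{rk}(H)\le c(m-1)$$
for every subgraph $H$ that has $m\ge1$ left vertices and in which all right vertices have degree at most 3.

**Theorem 13.** *For every $c>0$ and every integer $r\ge1$, there is a nonempty $c$-thin bipartite graph with all left degrees equal to $r$ and with no more right vertices than left vertices.*

*Proof:* The statement is first proved for $c=14$ and all $r$. It is then shown that $c$ can be halved.

*Base case.* Put $u=4r$, $u_j=u^{4^{j-1}}$ and $n=u^{4^r}$. Take $n$ left vertices, and right classes $R_j$ of size $n/u_j$ for $1\le j\le r$. Each left vertex independently chooses one uniformly random neighbor in each class.

For a given $m$, call class $j$ *small* if $u_j\ge n/m$ and *large* if $u_j^4\le n/m$. At most one class is neither, and the small classes have at most $2m$ vertices in total.

Reveal in order the choices of $m$ given left vertices in the large classes. Each repeats an earlier choice with conditional probability at most $(m/n)^{3/4}$. A large class exists only if $n/m\ge u^4$. So the probability that some $m$ left vertices produce $2m$ repeats is at most
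$$\binom nm\binom{rm}{2m}(m/n)^{3m/2}\le(6r^2/u^2)^m=(3/8)^m.$$
These probabilities sum to less than 1. Fix an outcome in which none of the events occurs.

The cycle rank of $H$ is at most the sum of $\deg_H(b)-1$ over its nonisolated right vertices $b$. Small classes contribute at most $4m$, large classes at most $2m$, and the remaining class at most $m$. The rank is thus at most $7m\le14(m-1)$ when $m\ge2$, and it is zero when $m=1$.

*Halving $c$.* Put $N_r=r$. For $j=r,\dots,1$, take a graph $Q_j$ as in the statement, $c$-thin with left degree $N_j$, and put $N_{j-1}=|E(Q_j)|$.

The new graph has $N_0$ left vertices, called *elements*, which form one block of level 0. For $j=1,\dots,r$, identify each block of level $j-1$ with the edge set of a fresh copy of $Q_j$. The edges at a left vertex of the copy form a block of level $j$. Join each element to the right endpoint of its edge, and call these endpoints *stage-$j$ vertices*. Every element has degree $r$, and each stage has at most $N_0/N_j\le N_0/r$ vertices.

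Let $H$ have $m$ elements and right degrees at most 3. Build it from its isolated elements by adding stages $r,r-1,\dots,1$. Before stage $j$, the elements of each component lie in one block of level $j$. Call a component *big* if it has at least two elements.

Contract the existing components and add stage $j$. The increase in cycle rank equals the rank of the resulting multigraph. Consider one of its components, and suppose it contains $b$ contracted big components. A lone element has at most one stage-$j$ edge, so deleting the lone elements does not change the rank. If $b=0$, the rank is zero.

If $b\ge1$, identify those big components that lie in the same level-$j$ block. This cannot decrease the rank. The result is a subgraph of a copy of $Q_j$, with at most $b$ left vertices and right degrees at most 3. The rank is therefore at most $c(b-1)$, while the number of big components falls by $b-1$.

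The number of big components rises only when lone elements merge without an existing big component. This happens at most $m/2$ times, and if it ever happens then a big component remains at the end. Hence
$$\operatorname{rk}(H)\le c\max(0,m/2-1)\le(c/2)(m-1).$$
The new graph is $(c/2)$-thin. ∎

**Theorem 14.** *Under the 2-hop model, there are sequences of networks $(G_j)$ and $(G'_j)$ with the following properties.*

*(a) Each $G_j$ has interference degree at most 3, and $\sup_j\beta_d(G_j)\to1$. However, $\sup_j\gamma_d(G_j)=\infty$ for every $d$.*

*(b) $\sup_j\xi_d(G'_j)\to0$, but $\sup_j\beta_d(G'_j)\ge1+1/200$ for every $d$.*

*Proof:* For $j\ge3$, take $Z_j$ from Theorem 13 with $r=j$ and $c=1/j$, and delete its isolated vertices. Every subgraph $H$ of maximum degree at most 3 satisfies $\operatorname{rk}(H)\le|V(H)|/j$. Thinness applied to a cycle shows that the girth exceeds $2j$.

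(a) Let $G_j$ be the line graph of $Z_j$. Its links are the two-edge paths of $Z_j$, and two of them interfere exactly when they share a vertex. The interference degree is therefore at most 3.

A scaffold on $F$ in $G_j$ is the line graph of a subdivision $H\subseteq Z_j$ of $F$. Since $\operatorname{rk}(H)>|V(F)|/2$ and $|V(H)|\le|E(H)|$, its density is at most $2/j$. For fixed $j$, also $\xi_d(G_j)=0$ when $d$ is large. So $\sup_j\xi_d(G_j)\to0$, and Corollary 10 applies.

Now let $j\ge d+2$. The edges of $Z_j$ used by a $d$-local set lie in a subgraph of radius at most $d+1$, which is a tree by the girth bound. Different components of a $d$-cellular set use disjoint vertices of $Z_j$, so the whole set uses a forest.

Suppose $Z_j$ has $n$ left vertices. At each of them fix one edge, and call the $j-1$ two-edge paths that are centered there and contain it *special*. In a forest, the sum of $\max(\deg a-1,0)$ over left vertices $a$ is at most the number of right vertices. A $d$-cellular set thus contains at most $n$ of the $(j-1)n$ special links. Hence $\gamma_d(G_j)\ge j-1$.

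(b) Obtain $G'_j$ by replacing every edge of $Z_j$ with a path of length 11. A scaffold in $G'_j$ subdivides a subgraph of $Z_j$ of maximum degree 3. As before, its density is at most $2/j$, and $\sup_j\xi_d(G'_j)\to0$.

For $j\ge d$, no cycle of $G'_j$ is $d$-local. The construction in Theorem 5 works for single-node junctions of any degree. Apply it with $F=Z_j$, which has at least $\frac32|V(Z_j)|$ edges. Lemma 4, with $N=|V(G'_j)|\le11|E(Z_j)|$, gives $\beta_d(G'_j)\ge1+1/198$. ∎

## 5. Concluding Remarks

For classes of bounded interference degree under the 2-hop model, local admission control approaches the full capacity region exactly when the density of locally acyclic scaffolds tends to zero. This can happen even when the networks have no useful decomposition into cells.

Three questions remain open. First, the lower bound is linear in $\xi_d$, whereas the upper bound is roughly its square root. Second, Theorem 14(b) shows that unbounded interference degree requires junctions of unbounded degree or some other obstruction, and it is not proved here that such junctions suffice. Third, for $K\ge3$ the characterization assumes bounded independence in 2-hop neighborhoods, and the case of bounded interference degree alone is not settled.

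## References

[1] A. Ganesan. Performance analysis of a distributed algorithm for admission control in wireless networks under the 2-hop interference model. arXiv:2007.07921.

[2] A. Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. *IEEE/ACM Trans. Networking*, 2020. arXiv:1810.04109.

[3] P. Chaporkar, K. Kar, X. Luo and S. Sarkar. Throughput and fairness guarantees through maximal scheduling in wireless networks. *IEEE Trans. Inform. Theory*, 2008.

[4] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[5] K. Jung and D. Shah. Low delay scheduling in wireless network. *Proc. ISIT*, 2007.

[6] T. Hutchcroft, O. Rospuskova and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571.

[7] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2006.

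[8] T. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 2012.

[9] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. Computing*, 2000.

[10] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982.

[11] L. Bowen. Finitary random interlacements and the Gaboriau–Lyons problem. arXiv:1707.09573.

[12] B. Fu, K. Li and J. Zhang. Quasi-locality and weak containment for Roe algebras. arXiv:2611.21255.

[13] M. Distel, U. Giocanti, J. Hodor, C. Legrand-Duchesne and P. Micek. A coarse Gallai theorem. arXiv:2601.18439.

[14] L. Pyber, V. Rödl and E. Szemerédi. Dense graphs without 3-regular subgraphs. *J. Combin. Theory Ser. B*, 1995.

[15] N. Alon, A. Kostochka, B. Reiniger, D. West and X. Zhu. Coloring, sparseness and girth. *Israel J. Math.*, 2016.

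[16] O. Janzer and B. Sudakov. Resolution of the Erdős–Sauer problem on regular subgraphs. arXiv:2204.12455.

[17] G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.*, 1988.
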